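# DERANDOMIZING SEMIDEFINITE ROUNDING BY THINNING A LIST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahajan and Ramesh derandomized the semidefinite programming algorithms for Max-Cut, Max $k$-Cut, Max-2Sat, Max-Sat, Max-Dicut, Max-bisection, coloring, and independent set. We give a short, elementary proof of their theorem. As in the original, the approximation ratios are preserved up to an arbitrary inverse polynomial.

We compute a polynomial-size list of outcomes on which every event involving a fixed number of vertices has nearly its correct probability. The list is built by appending one coordinate at a time and thinning the result greedily. The proof uses no spherical symmetry, limit theorem, or pseudorandom generator, and it does not perturb the input vectors. The normal distribution enters only through a table of its one-dimensional quantiles.

**Key words.** approximation algorithm, derandomization, semidefinite programming, small sample space

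**AMS subject classification.** 68Q25, 68W25

## 1. Introduction.

Goemans and Williamson [8] showed that cutting the solution of a semidefinite program with a random hyperplane approximates Max-Cut and Max-2Sat within .878 and Max-Dicut within .796. They also obtained the ratio .758 for Max-Sat. Feige and Goemans [5] improved the ratios for Max-2Sat and Max-Dicut. Frieze and Jerrum [6] obtained .65 for Max-bisection and $1-\frac1k+(2+o(1))\frac{\ln k}{k^2}$ for Max $k$-Cut.

For fixed $k\ge3$, Karger, Motwani, and Sudan [10] colored $k$-colorable graphs with $O(n^{1-3/(k+1)}\log n)$ colors. Alon and Kahale [1] used that algorithm to find an independent set of size $\tilde\Omega(m^{3/(k+1)})$ in any graph that has one of size $n/k+m$. The tilde hides logarithmic factors.

Each of these algorithms computes vectors deterministically and then rounds them using independent normal variables. Mahajan and Ramesh [12] proved that the rounding can be done deterministically in polynomial time. The proofs of this result and its variants mostly follow one of two routes.

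*Estimating conditional probabilities.* Mahajan and Ramesh fix the normal variables one by one. They use spherical symmetry to write each conditional probability as an integral of constant depth. They then perturb the vectors and bound derivatives, case by case, to control the numerical error. Bhargava and Kosaraju [2] obtained a faster algorithm through polynomial approximations. The simplest proof of this kind that we know is due to Nakajima and Živný [15, Theorem 14], who replace normal variables by binomial ones using a multivariate Berry–Esseen theorem. Their theorem concerns events defined by a fixed number of linear inequalities. In the coloring procedure treated in [12], that number grows with $n$.

*Fooling automata.* Sivakumar [17] limits the precision of all numbers, so that each event can be tested by an automaton with polynomially many states, and then uses Nisan's derandomization of small-space computation. Engebretsen, Indyk, and O'Donnell [4] combine Nisan's generator with dimension reduction. Giliberti and Harris [7] give an efficient parallel version of the automaton method for Max-Cut. This route needs both a construction that fools automata and a proof that the loss of precision rarely changes the outcome.

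A third approach, for Max-Cut, uses continuous optimization [18].

**Our contribution.** We give a proof that needs neither conditional probability estimates nor automata. For Max-Cut it runs as follows. Keep a list of candidates for the first $j$ coordinates of the normal to the hyperplane. However the other coordinates are chosen, the candidates that put a given vertex on the positive side are those whose partial inner product with its vector reaches some threshold. So only polynomially many subsets of the list can ever matter, and sorting finds them. A greedy rule selects a short list that has almost the same proportions on all these subsets. Append the next coordinate and repeat.

The same argument handles polynomially many random vectors and events on any fixed number of vertices (Theorem 3.1). It yields all the derandomizations listed above (Theorem 8.1), as well as the one-step statement [12, Theorem 3.1]. The only results we quote are the analyses of the randomized algorithms themselves. Our aim is a simple proof: the running time is a large polynomial, and we claim no improvement in it.

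The ingredients are classical. Building a sample space by alternately enlarging and shrinking it goes back at least to Koller and Megiddo [11]. It is applied to automata in [13] and [7], the constructions closest to ours. The greedy rule is the standard deterministic construction of an $\varepsilon$-approximation by a pessimistic estimator [16, 3]. Counting the subsets that a family cuts out of a sample is the idea of Vapnik and Chervonenkis [19]. Meka and Zuckerman [14] showed that the ordering of partial sums can substitute for a bound on the number of states; see also [9]. What we add is the observation that, in semidefinite rounding, one can thin directly against these subsets of the current list. No quantization of the vectors is then needed.

Section 2 puts the randomized algorithms in a common form, and section 3 states the theorem and outlines the procedure. Sections 4–7 contain the proof. Section 8 deduces the individual results.

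## 2. The rounding paradigm.

A *rounding scheme* consists of at most $n$ vertices, a number $r$ of colors, and an affine function $s_{v,l}:\mathbb R^n\to\mathbb R$ with rational coefficients for each vertex $v$ and color $l$. Given *centers* $T=(t_1,\dots,t_r)\in\mathbb R^{rn}$, the *score* of color $l$ at $v$ is $s_{v,l}(t_l)$. The color $\chi_v(T)$ of $v$ is the one with the highest score, ties going to the smallest index. In the randomized algorithms, the $rn$ coordinates of $T$ are independent standard normal variables.

In the two examples below, a vertex is identified with its vector. We take the vectors to be the rational ones delivered by the deterministic stage of the algorithm. They need not have unit length or be in general position.

**Rounding by a hyperplane.** Take $r=2$, $s_{v,1}(t)=v\cdot t$, and $s_{v,2}=0$. Then $v$ gets color 1 exactly when $v\cdot t_1\ge0$. A nonzero constant $s_{v,2}$ gives rounding by a threshold.

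**Rounding by centers.** Take $s_{v,l}(t)=v\cdot t$ for every $l$. This is the rule used for Max $k$-Cut in [6], with $r=k$. It is also the coloring rule of [10] treated in [12], where $r$ grows with the degree of the graph.

Fix a positive integer $q$. An *elementary event* is a set
$$\mathcal E=\{T:\ \chi_{v_1}(T)=k_1,\ \dots,\ \chi_{v_q}(T)=k_q\},$$
where vertices may repeat. It is defined by linear inequalities, some strict and some weak. Hence it meets every line in an interval, possibly empty or unbounded.

## 3. The derandomization scheme.

**Notation.** A *list* is a nonempty finite sequence, with repetitions allowed. We write $\Pr_S(A)$ for the fraction of entries of the list $S$ that lie in $A$. Without a subscript, $\Pr$ and $\mathbf E$ refer to independent standard normal variables.

We order the $D=rn$ coordinates of $T$ center by center. For $0\le j\le D$ we write $T=(x,y)$, with *prefix* $x\in\mathbb R^j$ and *suffix* $y\in\mathbb R^{D-j}$.

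**THEOREM 3.1.** *Fix $q$. Given a rounding scheme and $0<\varepsilon<1$, one can deterministically compute, in time polynomial in the input length and $1/\varepsilon$, a list $S$ of rational points of $\mathbb R^{rn}$ such that*
$$|\Pr\nolimits_S(\mathcal E)-\Pr(\mathcal E)|\le\varepsilon\qquad\text{for every elementary event }\mathcal E.$$

**COROLLARY 3.2.** *Let $f=\sum_h f_h$, where each $f_h$ is a given rational-valued function of the colors of at most $q$ vertices, and let $W=\sum_h\max|f_h|$. In deterministic time polynomial in the input length and $1/\varepsilon$, one can compute $\mathbf E f$ to within $\varepsilon W$ and find centers $T$ with $f(T)\ge\mathbf E f-\varepsilon W$.*

*Proof.* Each $f_h$ is a combination of at most $r^q$ indicators of elementary events, with coefficients at most $\max|f_h|$ in absolute value. Apply Theorem 3.1 with $\varepsilon/r^q$. The average of $f$ over $S$ is then within $\varepsilon W$ of $\mathbf Ef$, and the best entry of $S$ is at least as good as the average. ∎

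**3.1. Outline of the procedure.** We build lists $S_0,S_1,\dots,S_D$, where $S_j$ consists of prefixes of length $j$. The only entry of $S_0$ is the empty prefix, and the output is $S_D$. Throughout, a random entry of $S_j$ followed by a normal suffix will give each elementary event nearly its correct probability. The sets whose proportions we must preserve are the following.

**DEFINITION 3.3.** *Let $P$ be a list of prefixes of length $j$. A* trace *on $P$ is a set $\{x\in P:(x,y)\in\mathcal E\}$, where $\mathcal E$ is an elementary event and $y\in\mathbb R^{D-j}$.*

**3.2. The steps of one round.** The list $S_j$ is obtained from $S_{j-1}$ in three steps. The integers $K$ and $N$ are chosen in section 7.

*Step 1.* Form $P_j=S_{j-1}\times Q$, where $Q$ is a fixed list of $K$ approximate normal quantiles.

*Step 2.* Compute a family of polynomially many subsets of $P_j$ that includes every trace.

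*Step 3.* Choose a list $S_j$ of $N$ entries of $P_j$ that has nearly the same proportion as $P_j$ in each of these subsets.

## 4. Step 1: Choosing the quantiles.

**LEMMA 4.1.** *In time polynomial in $K$, one can compute a list $Q$ of $K$ rationals such that $|\Pr_Q(I)-\Pr(I)|\le 2/K$ for every interval $I\subseteq\mathbb R$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. Take $Q=(z_1,\dots,z_K)$ with $(h-1)/K<\Phi(z_h)<h/K$. The number of entries in $(-\infty,c)$ or $(-\infty,c]$ then differs from $K\Phi(c)$ by at most 1. Subtracting two such counts gives the bound for intervals.

To find $z_h$, evaluate $\Phi$ to within $0.1/K$ at all multiples of $1/K$ in $[-K,K]$, say by Riemann sums. Take the point whose computed value is nearest to the target $(h-\frac12)/K$. The target is attained in $[-K,K]$ by Chebyshev's inequality, and $\Phi'<0.4$, so at some grid point $\Phi$ misses it by at most $0.2/K$. At the chosen point $\Phi$ therefore misses it by at most $0.4/K$. ∎

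## 5. Step 2: Listing the traces.

**LEMMA 5.1.** *Given a list $P$ of rational prefixes of length $j\ge1$, one can compute in polynomial time a family of at most $\big(nr^2(|P|+1)^3\big)^q$ subsets of $P$ that includes every trace.*

*Proof.* Let the $j$th coordinate belong to the center $t_i$, and fix a vertex $v$. There are three contenders for its color:

- the best color before $i$, say $k(x)$, with score $a(x)$;
- the color $i$, whose score has the form $b(x)+b'(y)$;
- the best color after $i$, say $k'(y)$, with score $c(y)$.

With ties going to the smallest index as always,
$$
\chi_v(x,y)=\begin{cases}
k(x)&\text{if } a(x)\ge c(y)\text{ and }a(x)-b(x)\ge b'(y),\\
i&\text{otherwise, if } b(x)\ge c(y)-b'(y),\\
k'(y)&\text{otherwise.}
\end{cases}
$$
If $i=1$, omit the first line. If $i=r$, put $c(y)=-\infty$.

For fixed $y$, each of the three tests compares a known function of $x$, namely $a$, $a-b$, or $b$, with a constant. As the constant varies, such a test selects at most $|P|+1$ different subsets of $P$, which we find by sorting. Trying all these subsets and all values of $k'$ gives at most $r(|P|+1)^3$ maps from $P$ to the colors. For every $y$, the map $x\mapsto\chi_v(x,y)$ is among them.

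Do this for every vertex, and take the preimage of every color under every map. This gives at most $nr^2(|P|+1)^3$ sets, and each trace is an intersection of $q$ of them. Output all such intersections. ∎

## 6. Step 3: Thinning the list.

The next lemma is the classical one credited in section 1.

**LEMMA 6.1.** *Given a list $P$, a family of $L$ subsets of $P$, and integers $K\ge2$ and $N\ge K^2\ln(2L)$, one can compute, in time polynomial in $|P|$, $L$, and $N$, a list $S$ of $N$ entries of $P$ such that $|\Pr_S(A)-\Pr_P(A)|\le2/K$ for every $A$ in the family.*

*Proof.* Consider the $2L$ functions $g=\pm(\mathbf 1_A-\Pr_P(A))/K$. Each has average 0 over $P$ and satisfies $|g|\le1/K\le\frac12$. Choose $x_1,\dots,x_N\in P$ in turn, with $x_m$ minimizing
$$\Psi_m=\sum_g\ \prod_{h=1}^m\big(1+g(x_h)\big).$$
The average of $\Psi_m$ over the choices of $x_m$ is $\Psi_{m-1}$, so $\Psi_N\le\Psi_0=2L$. All the products in $\Psi_N$ are positive, so each is at most $2L$. Since $u\le\ln(1+u)+u^2$ for $|u|\le\frac12$, every $g$ satisfies
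$$\sum_{h=1}^N g(x_h)\le\ln(2L)+\frac N{K^2}\le\frac{2N}{K^2}.$$
Multiplying by $K/N$ gives the claim for $S=(x_1,\dots,x_N)$. Every factor $1+g(x)$ is a fraction with denominator $K|P|$, so the computation can be done exactly in polynomial time. ∎

## 7. Proof of Theorem 3.1.

Put $K=\lceil4D/\varepsilon\rceil$ and $N=10q^2K^3$. In every round $|P_j|\le NK$, and $nr^2\le K^2/16$. So the number $L$ of sets produced in Step 2 satisfies $2L\le(K^5N^3)^q$. As $K\ge4$,
$$\ln(2L)\le14q\ln K+3q\ln(10q^2)\le10q^2K=N/K^2,$$
and Lemma 6.1 applies in Step 3. There are $D$ rounds, all lists have polynomial length, and every coordinate of every entry belongs to $Q$. Hence the procedure runs in polynomial time.

Fix an elementary event $\mathcal E$. For a list $P$ of prefixes, let $\mu(P)$ be the probability that $(x,y)\in\mathcal E$ when $x$ is a uniformly random entry of $P$ and $y$ is an independent normal suffix. This quantity is used only in the analysis. We have $\mu(S_0)=\Pr(\mathcal E)$ and $\mu(S_D)=\Pr_{S_D}(\mathcal E)$.

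Passing from $S_{j-1}$ to $P_j$ changes only the distribution of the $j$th coordinate, from normal to uniform on $Q$. For any fixed values of the other coordinates, $\mathcal E$ says that the $j$th lies in an interval. Applying Lemma 4.1 and averaging over those values gives
$$|\mu(P_j)-\mu(S_{j-1})|\le2/K.$$

Passing from $P_j$ to $S_j$ changes only the distribution of the prefix. For any fixed suffix, $\mathcal E$ says that the prefix lies in a trace on $P_j$. Applying Lemmas 5.1 and 6.1 and averaging over the suffix gives
$$|\mu(S_j)-\mu(P_j)|\le2/K.$$

Summing over $j$ yields $|\Pr_{S_D}(\mathcal E)-\Pr(\mathcal E)|\le4D/K\le\varepsilon$. ∎

## 8. Derandomizing the individual algorithms.

**THEOREM 8.1** (Mahajan and Ramesh).

(a) *Consider Max-Cut, Max $k$-Cut, Max-2Sat, Max-Dicut, Max-Sat, or Max-bisection, with nonnegative weights. Let $\rho$ be the ratio proved for the randomized algorithm in [8], [5], or [6]. The ratio $\rho-\varepsilon$ can be achieved deterministically in time polynomial in the input length and $1/\varepsilon$.*

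(b) *For fixed $k\ge3$, a $k$-colorable graph on $n$ vertices can be colored with $O(n^{1-3/(k+1)}\log n)$ colors in deterministic polynomial time.*

(c) *For fixed $k\ge3$, if a graph on $n$ vertices has an independent set of size $n/k+m$, with $m>0$, then one of size $\tilde\Omega(m^{3/(k+1)})$ can be found in deterministic polynomial time.*

The figures .878, .796, .758, and .65 are rounded down from the proved ratios, so (a) attains them with no loss.

*Proof.* In each case we name the function to which Corollary 3.2 is applied. We can always take $q=3$. In (a) it suffices to lose $O(\varepsilon)$ in the ratio.

**Max-Cut, Max $k$-Cut, Max-2Sat, and Max-Dicut.** Let $f$ be the weight of the rounded solution, with one term for each edge, clause, or arc. In the first two problems a term depends on the colors of two vertices. In the other two it depends on the sides of the hyperplane on which at most three vectors lie: those of its variables, and a reference vector $v_0$. The same holds in [5], where the vectors are first rotated deterministically.

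The cited analyses give $\mathbf Ef\ge\rho\cdot\mathrm{OPT}$. A uniformly random solution shows that $\mathrm{OPT}\ge W/4$. So Corollary 3.2 finds a solution of weight at least $(\rho-4\varepsilon)\mathrm{OPT}$.

**Max-Sat.** The algorithm of [8] chooses at random among three roundings. Two of them set the variables independently. For these, the conditional probability that a clause fails is an explicit product, so fixing the variables greedily achieves at least the expectation.

The third uses a hyperplane. Here the analysis credits a clause of length at least three only with the average, over its two-literal subclauses, of the probability that the subclause is satisfied. So divide the weight of each such clause equally among these subclauses, and let $f$ be the objective of the resulting Max-2Sat instance. Every assignment satisfies weight at least $f$ in the original instance.

Apply Corollary 3.2 to $f$ and return the best of the three assignments. Its weight is at least the bound proved for the mixture, less $\varepsilon W\le2\varepsilon\,\mathrm{OPT}$.

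**Max-bisection.** Let $U\ge\mathrm{OPT}$ be the value of the relaxation in [6]. For a hyperplane cut, let $X$ be its weight and $Y$ the number of pairs of vertices it separates. Frieze and Jerrum show that $f=X/U+4Y/n^2$ has $\mathbf Ef\ge2\alpha$, where $\alpha>.878$ is the Max-Cut ratio. Each term of $f$ involves two vertices. Also $W\le4$, because OPT is at least half the total edge weight. So we can find a cut with $f\ge2\alpha'$, where $\alpha'=\alpha-2\varepsilon$.

Now rebalance as in [6]. If the larger side has $\delta n$ vertices, keep the $n/2$ of them that send the most weight across, and move the others. The resulting bisection has weight at least
$$\frac X{2\delta}\ge\frac{2\alpha'-4\delta(1-\delta)}{2\delta}\,U=\Big(\frac{\alpha'}\delta+2\delta-2\Big)U\ge2\big(\sqrt{2\alpha'}-1\big)U.$$
This is their ratio $2(\sqrt{2\alpha}-1)>.65$, less $O(\varepsilon)$.

**Coloring.** The only random step of the algorithm in [10] rounds the vectors of a graph on $n$ vertices by $r$ centers. The number $r$ is polynomially bounded, and is chosen so that the expected number of monochromatic edges is at most $n/4$. For $k=3$ and maximum degree $d$, it is $O(d^{1/3}\log^{4/3}d)$.

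Let $f$ be minus the number of monochromatic edges, and take $\varepsilon=1/(8n^2)$. Corollary 3.2 finds centers with at most $n/4+1/8$ such edges, and hence at most $n/4$ by integrality. This is the outcome the algorithm requires. Its other parts, the treatment of vertices of high degree and the recursion on the endpoints of monochromatic edges, are deterministic. This proves (b).

The journal version of [10] rounds by a threshold instead. It is covered by taking $f$ to be the number of vertices above the threshold minus the number of edges among them.

**Independent set.** Alon and Kahale [1] deterministically extract a vector $k$-colorable subgraph and run the algorithm of [10] on it. That call is their only use of randomness, and we have just derandomized it. This proves (c). ∎

*Remark.* The one-step statement [12, Theorem 3.1] also follows, without preprocessing the vectors. In the coloring algorithm, suppose that a prefix has been fixed to rational values. Let $\tau$ be the conditional expected number of monochromatic edges, and let $p(\delta)$ be the same expectation when the next coordinate is also fixed to $\delta$. The statement is that a value $\kappa$ with $p(\kappa)\le\tau+O(1/n^2)$ can be found in polynomial time.

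The number of monochromatic edges is a sum of at most $rn^2$ indicators of elementary events. Take $Q$ from Lemma 4.1 with $K=2rn^4$. By the interval argument of section 7, the average of $p$ over $Q$ is at most $\tau+1/n^2$. Substituting values for coordinates leaves the scores affine, so Corollary 3.2 computes each $p(\delta)$, $\delta\in Q$, to within $1/n^2$. The point $\kappa\in Q$ with the smallest computed value satisfies $p(\kappa)\le\tau+3/n^2$.

## 9. Conclusions.

The proof of Theorem 3.1 used two properties of the random centers: their coordinates are independent, and each coordinate can be approximated on intervals by a short computable list. The theorem therefore holds for every distribution with these properties. Spherical symmetry is needed to analyze the randomized algorithms, but it is not needed to derandomize them.

The exponent of the running time grows with $q$, because Step 2 lists all intersections of $q$ sets. The argument gives no polynomial bound when the number of vertices in an event is unbounded.
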